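# Imaginary Toys: Asymptotic Distributions and Coverage When Profiling Many Weakly Quadratic EFT Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the profile likelihood ratio (PLR) for one Wilson coefficient in a Gaussian, quadratic effective field theory (EFT) fit with $p$ coefficients, interference terms and any number of bins. We assume that the linear terms have full rank, and confine the fit to a neighbourhood of the Standard Model in which they dominate. The quadratic terms have curvature at most $n^{-1/2}$, where $n$ is proportional to the luminosity and tends to infinity.

For $p$ up to a small constant times $n$, we prove that the PLR of every such model is asymptotically a rescaled non-central $\chi^2$. Wilks' theorem is uniformly valid for $p\ll n^{1/2}$, and pseudo-experiments generated at the profiled values are uniformly valid for $p\ll n^{3/4}$. Beyond these orders their coverage can tend to zero.

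We then prove that refitting the data with *imaginary* noise gives intervals with correct asymptotic coverage and bounded length throughout the proportional range. No method can do so for all models when $p\gg n$. For sparse models the same procedure handles exponentially many coefficients, and this order is also optimal.

## 1 Introduction

A global EFT fit reports an interval for each Wilson coefficient while profiling all the others. Because cross sections are quadratic in the coefficients, the $\chi^2$ calibration of Wilks [1] need not apply. Bernlochner, Fry, Menary and Persson [2] derived the correct distributions for several one- and two-parameter fits. Their first two open problems are to treat arbitrary numbers of parameters and to include interference between them. The LHC experiments currently check coverage with pseudo-experiments ("toys") [3, 4], and ATLAS has pointed to the need for analytic approximations [4].

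Large fits have a failure mode that small fits lack: **quadratic terms that are individually negligible can add up to a large shift of the profile likelihood, which toys do not fully remove.** In this work we

1. Show how both Wilks' theorem and toys can lose all coverage (Section 2).
2. Derive the distribution of the PLR for any number of coefficients, under a stability condition on the model (Theorem 5).
3. Prove that, under this condition, toys with imaginary noise restore the coverage (Theorem 7).
4. Determine, up to constants, how many coefficients can be profiled (Theorem 9).

The table summarises the last result, for the fit domains specified in Section 5. Lengths are measured in standard errors of the linearised fit.

| Method | Uniformly valid for | Worst case beyond this order |
|---|---|---|
| Wilks' theorem | $p\ll n^{1/2}$ | coverage tends to 0 |
| Toys at the profiled values | $p\ll n^{3/4}$ | coverage tends to 0 |
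| Imaginary toys | $p\le\kappa n$ | no valid interval has bounded length |
| Imaginary toys, sparse models | $\log p\le\kappa n$ | no valid interval has bounded length |

Here $\kappa>0$ is a small constant. Section 4.2 explains how to include a fixed number of coefficients with large quadratic terms, by reducing the global fit to the setting of [2].

### 1.1 Background

Our measure of nonlinearity is that of Bates and Watts [5]. The accumulation of bias over many nuisance parameters goes back to Neyman and Scott [6]. For models made of independent strata, the exponents $1/2$ and $3/4$ appear in Sartori [7] and, for the bootstrap, in Bellio et al. [8]. We obtain them without any stratification. Toys at the profiled values are a case of hybrid resampling [9].

Sur, Chen and Candès [10] proved a rescaled $\chi^2$ limit in logistic regression with a random Gaussian design and $p$ proportional to $n$. Our models are deterministic.

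For smooth functionals of a Gaussian mean, Koltchinskii and Zhilova [11] obtain efficient estimates by iterated bias reduction when $p\le n^\beta$ with $\beta<1$. Chang and Kuchibhotla [12] reach $p\log^2 n=o(n)$ for certain infinitely smooth functionals. Theorem 7 covers the proportional range, where the variance is no longer the classical one, as well as the exponential range for sparse models.

Removing bias with imaginary noise, and estimating the variance from the same simulations, are ideas of Stefanski and co-authors [13, 14]. Our contribution is a dimension-free distribution theory for this device, applied to fits that are only locally holomorphic, with matching impossibility results. The normal approximation localises Chatterjee's second-order Poincaré inequality [15]. The lower bounds use the standard method of two priors, with moment matching as in [16, 17].

### 1.2 Overview of global fits

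After subtracting the Standard Model (SM) prediction and whitening the bins, the data are
$$x=\mu(c_0)+Z,\qquad \mu(c)=Jc+Q(c,c),\qquad Z\sim N(0,I_N).$$
Here $c_0\in\mathbb R^p$ is the true value, and the symmetric bilinear map $Q$ contains all quadratic and interference terms.

We assume that $J$ has rank $p$ and choose coordinates with $J^TJ=I$. Each original Wilson coefficient is then a multiple of $\theta=u\cdot c$ for a real unit vector $u$. The linearised fit measures $\theta$ with standard error one. Write $\theta_0=u\cdot c_0$.

The model has **curvature at most $\rho$** if $|Q(v,v)|\le\rho|v|^2$ for all real $v$. We set $n=\rho^{-2}$. When the statistical errors scale as the inverse square root of the luminosity, $n$ is proportional to the luminosity.

We will also use complex arguments. Dot products and transposes never involve conjugation, while $|\cdot|$ is the Euclidean norm or its operator norm. Define
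$$J(c)=J+2Q(c,\cdot),\qquad v^TW(x)w=x\cdot Q(v,w),\qquad \ell(c,x)=\tfrac12(\mu(c)-x)\cdot(\mu(c)-x).$$
The gradient and Hessian of $\ell$ in $c$ are
$$\nabla_c\ell=J(c)^T(\mu(c)-x),\qquad H=J(c)^TJ(c)+2W(\mu(c)-x).\tag{1}$$
For real $x$, the symmetric matrix $W(x)$ has norm at most $\rho|x|$. Splitting into real and imaginary parts gives, for complex arguments,
$$|Q(v,w)|\le2\rho|v||w|,\qquad |W(x)|\le2\rho|x|.\tag{2}$$

Let $\hat c$ minimise $\ell$ over a fit domain $\mathcal C$, and let $\hat c^0$ minimise it over $\mathcal C$ subject to $u\cdot c=\theta_0$. The PLR at the true value is
$$q=2\ell(\hat c^0,x)-2\ell(\hat c,x).$$
The Wilks procedure compares $q$ with $\chi^2_1$. The toy procedure compares it with the distribution that $q$ would have if $\hat c^0$ were the true value. We allow it unlimited toys.

The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They never depend on $p$, $N$ or $\rho$.

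## 2 When do Wilks' theorem and toys fail?

Suppose that $r$ nuisance coefficients $\eta$ are each measured in their own bin. Each also adds a small positive term to the bin that measures $\theta$:
$$\mu(\theta,\eta)=(\theta+\rho|\eta|^2,\ \eta).\tag{3}$$

**Proposition 1.** *In model (3), let $c_0=0$, and let the fit domain contain $\{|c|\le a/\rho\}$ for a fixed $a>0$. Suppose that $\rho^2r\to0$ and $\rho r\to\infty$. Then the coverage of the Wilks procedure tends to zero. If also $\rho^3r^2\to\infty$, so does that of the toy procedure.*

*Proof.* Write the data as $(x_1,y)$ and put $d=\rho|y|^2-x_1$. The free fit is exact, at $(\theta,\eta)=(-d,y)$. If $d>0$, the equation
$$\lambda=\frac{\rho|y|^2}{(1+2\rho\lambda)^2}-x_1$$
has a root $\lambda\in(0,d)$.

The constrained fit is $\hat\eta=y/(1+2\rho\lambda)$. Indeed, $2\ell$ is bounded below on $\{\theta=0\}$ by the convex quadratic $2\lambda(\rho|\eta|^2-x_1)-\lambda^2+|y-\eta|^2$. This quadratic is minimised at $\hat\eta$, where the bound is an equality. Hence
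$$q=\lambda^2\Big(1+\frac{4\rho^2|y|^2}{(1+2\rho\lambda)^2}\Big).$$
When $|y|^2=O(r)$ and $d=O(\rho r)$, both fits lie in the domain, and expansion gives
$$\sqrt q=d\,\big(1-2\rho^2|y|^2+O(\rho^4r^2)\big).$$

For the observed data, $|y|^2=r+O_P(\sqrt r)$ and $d=\rho r+O_P(1)$. Therefore
$$\sqrt q=\rho r-(2+o_P(1))\rho^3r^2+O_P(1),$$
which tends to infinity.

A toy has $y^*=\hat\eta+Z^*$ and $x_1^*=\rho|\hat\eta|^2+Z_1^*$, where $|\hat\eta|^2=(1+o_P(1))r$. Thus $d^*=\rho r+O_P(1)$, but $|y^*|^2=(2+o_P(1))r$. It follows that
$$\sqrt{q^*}=\rho r-(4+o_P(1))\rho^3r^2+O_P(1).$$
If $\rho^3r^2\to\infty$, the toy $p$-value tends to zero in probability. ∎

The toys fail because they contain the noise twice, once through the fitted values and once through the simulation. This suggests simulating noise that cancels the variance already present.

## 3 Solution with many profiled parameters

### 3.1 Stable models

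Let $\|\cdot\|$ be a norm on $\mathbb C^p$ that is invariant under complex conjugation. We use the same symbol for its operator norm. Let $\mathcal B$ be its closed unit ball, and define the seminorm
$$\|\zeta\|_*=\max\big(\|J^T\zeta\|,\ \|W(\zeta)\|\big),\qquad\zeta\in\mathbb C^N.$$

**Definition.** The model is *$(\epsilon,\delta)$-stable* in this norm if

- **(S1)** $\|J(c)^TJ(c)-I\|\le\epsilon$ and $\|W(\mu(c))\|\le\epsilon$ for all $c\in\mathcal B$;
- **(S2)** $P(\|Z\|_*>\epsilon)\le\delta$.

The fit domain is then $\mathcal C=\mathcal B\cap\mathbb R^p$.

Neither condition involves the unknown $c_0$. Throughout, $\epsilon_0>0$ is a sufficiently small absolute constant.

We call a model *$m$-sparse* if, in our coordinates, each of the arrays $J_{ij}$ and $Q_{ijk}$ has at most $m$ non-zero entries for each fixed value of any one index.

**Lemma 2.** *Suppose that the curvature is at most $\rho=n^{-1/2}$.*

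*(a) If $p\le\kappa n$, the model is $(\epsilon_0,e^{-\kappa n})$-stable with $\mathcal B=\{|c|\le a\sqrt n\}$, where $a=\epsilon_0/10$.*

*(b) If the model is $m$-sparse and $\log p\le\kappa_mn$, it is $(\epsilon_0,4me^{-\kappa_mn})$-stable with $\mathcal B=\{|c|_\infty\le a_m\sqrt n\}$. Here $a_m=\epsilon_0/(8m^2)$, and $\kappa_m>0$ depends only on $m$.*

*Proof.* (a) By (2), on $\mathcal B$ we have $|J(c)-J|\le4a$ and $|W(\mu(c))|\le2a+4a^2$. This gives (S1).

For a real unit vector $v$, the variable $v^TW(Z)v$ is Gaussian with standard deviation at most $\rho$. A $\frac14$-net of at most $9^p$ such vectors gives $E|W(Z)|\le C\rho\sqrt p$. Also $E|J^TZ|\le\sqrt p$. Thus $\|Z\|_*$ has mean at most $C\rho\sqrt p$ and is $C\rho$-Lipschitz. Gaussian concentration gives (S2).

(b) The operator norm is now the largest absolute row sum. On $\mathcal B$, the absolute row and column sums of $J$ are at most $m$, and those of $J(c)-J$ are at most $2ma_m$. Moreover $\|W(x)\|\le m\rho|x|_\infty$ and $|\mu(c)|_\infty\le2ma_m/\rho$. These bounds give (S1).

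At most $2mp$ bins depend on $c$. Restricting $Z$ to them, $\|Z\|_*\le m\rho|Z|_\infty/a_m$. The probability in (S2) is therefore at most $4mp\exp(-\epsilon_0^2a_m^2n/2m^2)$. ∎

### 3.2 The fit to complex data

**Lemma 3.** *Let the model have curvature at most $\rho$ and be $(\epsilon,\delta)$-stable, with $\epsilon\le\epsilon_0$. Put $\Omega=\{\zeta:\|\zeta\|_*<3\epsilon\}$. For complex $c_0\in\frac12\mathcal B$ and $\zeta\in\Omega$, let $x=\mu(c_0)+\zeta$.*

*(a) The equation $\nabla_c\ell=0$ has exactly one solution $\hat c$ in $\mathcal B$. The iteration $c\leftarrow c-\nabla_c\ell$, started in $\mathcal B$, converges to it geometrically. The solution is holomorphic in $(c_0,\zeta)$ and equals $c_0$ at $\zeta=0$. With derivatives taken in $\zeta$, the function $\hat\theta=u\cdot\hat c$ satisfies*
$$|\nabla\hat\theta-Ju|\le C\sqrt\epsilon,\qquad|\nabla^2\hat\theta|\le C\rho.\tag{4}$$

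*(b) Suppose also that $\|uu^T\|\le2$. There are holomorphic functions $\hat c^0$ and $T$ of $(c_0,\zeta)$, equal to $c_0$ and $0$ at $\zeta=0$, with*
$$\|\hat c^0-c_0\|\le C\epsilon,\qquad|T|\le2|\hat\theta-\theta_0|,$$
*and $T$ satisfies the bounds (4). For real arguments, $\hat c$ and $\hat c^0$ are the two fits, $T$ is real, $q=T^2$, and $|\nabla T|=1$ at $\zeta=0$.*

*Proof.* We first collect some bounds. By (1) and (S1), $\|H-I\|\le11\epsilon$ on $\mathcal B$. For a complex symmetric matrix $S$, the number $|S|^2$ is the spectral radius of $\bar SS$, so $|S|\le\|S\|$. Hence also $|H-I|\le11\epsilon$.

For real $c\in\mathcal B$, put $E=J(c)-J$. Averaging the first bound of (S1) over $\pm c$ gives $|E^TE|\le\epsilon$. The real and imaginary parts of a point of $\mathcal B$ lie in $\mathcal B$, so $|J(c)-J|\le2\sqrt\epsilon$ on all of $\mathcal B$.

Using (2), we now find that the first derivatives of $J(c)$ and $H$ in $(c,x)$ have Euclidean norm at most $C\rho$. The second derivatives of $H$ have norm at most $C\rho^2$.

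(a) The map $c\mapsto c-\nabla_c\ell$ is $11\epsilon$-Lipschitz on $\mathcal B$ in the norm $\|\cdot\|$. It moves $c_0$ by $J^T\zeta+2W(\zeta)c_0$, which has norm at most $6\epsilon$. It is therefore a contraction of $\mathcal B$ into itself, and its fixed point satisfies $\|\hat c-c_0\|\le8\epsilon$.

The implicit function theorem gives holomorphy and $D_\zeta\hat c=H^{-1}J(\hat c)^T$. This formula and its derivative give (4).

(b) Put $\Delta=\hat\theta-\theta_0$ and $\Pi=I-uu^T$, so that $\|\Pi\|\le3$. For $s\in[0,1]$, the hyperplane $u\cdot c=t$ with $t=\theta_0+s\Delta$ contains the point $c_0+s(\hat c-c_0)$.

The map $c\mapsto c-\Pi\nabla_c\ell$ preserves this hyperplane. It is $33\epsilon$-Lipschitz on the intersection with $\mathcal B$, and it moves the stated point by at most $C\epsilon$. It therefore has a unique fixed point $c(t,x)$ in that intersection, within $C\epsilon$ of $c_0$. Set $\hat c^0=c(\theta_0,x)$.

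The equations defining $c(t,x)$ have linearisation $I+\Pi(H-I)$, whose inverse has Euclidean norm at most 2. Thus $c(t,x)$ is holomorphic, with first derivatives bounded by $C$ and second derivatives by $C\rho$.

Let $L(t,x)=\ell(c(t,x),x)$. Differentiating $\nabla_c\ell=(\partial_tL)u$ and $u\cdot c=t$ gives
$$\partial_tc=hH^{-1}u,\qquad h:=\partial_t^2L=\frac1{u^TH^{-1}u}=1+O(\epsilon).$$
Define
$$T=\Delta g,\qquad g=\Big(2\int_0^1(1-s)\,h(\hat\theta-s\Delta,x)\,ds\Big)^{1/2}=1+O(\epsilon).$$
Since $\partial_tL$ vanishes at $\hat\theta$, Taylor's formula gives $T^2=2L(\theta_0,x)-2L(\hat\theta,x)$.

The first and second derivatives of $h$, and hence of $g$, are bounded by $C\rho$ and $C\rho^2$. Consequently
$$|\nabla^2T|\le C\rho+C\rho^2|\Delta|.\tag{5}$$
Stationarity of the two fits also gives
$$T\,\nabla T=\mu(\hat c)-\mu(\hat c^0)=\Delta\int_0^1h\,J(c)H^{-1}u\,ds,\tag{6}$$
where the integrand is evaluated at $c(\theta_0+s\Delta,x)$. Dividing by $\Delta g$ proves the gradient bound when $\Delta\ne0$. The zero set of $\Delta$ has empty interior by (4), so the resulting formula for $\nabla T$ holds everywhere by continuity.

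Differentiating the first equality in (6) gives $|T|\,|\nabla^2T|\le C$. We use this when $|\Delta|\ge1/\rho$ and (5) otherwise, obtaining $|\nabla^2T|\le C\rho$.

For real arguments, uniqueness makes all the fixed points real. They are the minimisers because $\ell$ is strictly convex on $\mathcal C$. Finally, at $\zeta=0$ we have $H=J(c_0)^TJ(c_0)$ and $\nabla T=\sqrt h\,J(c_0)H^{-1}u$, which is a unit vector. ∎

### 3.3 The distribution of the PLR

We use three standard facts about Lipschitz functions of a standard Gaussian vector $Z$ in any dimension [15, 18].

- The Poincaré inequality $\operatorname{Var}f(Z)\le E|\nabla f(Z)|^2$ holds. All centred moments of $f(Z)$ are bounded in terms of the Lipschitz constant.
- With $Z_t=tZ+\sqrt{1-t^2}\,Z'$ for an independent copy $Z'$,
$$\operatorname{Cov}(f_1(Z),f_2(Z))=\int_0^1E\,\nabla f_1(Z)\cdot\nabla f_2(Z_t)\,dt.\tag{7}$$
- If $f(Z)$ has a density and variance $\sigma^2$, its total variation distance from the Gaussian with the same mean and variance is at most $2\sigma^{-2}E|\Gamma-\sigma^2|$. Here
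$$\Gamma=\nabla f(Z)\cdot\int_0^1E[\nabla f(Z_t)\mid Z]\,dt$$
(see [18, Theorem 5.1.3]).

**Lemma 4.** *Let $e$ be a unit vector and let $\tau\le\frac12$.*

*(a) Let $f$ be a real Lipschitz function with $|\nabla f-e|\le\tau$. Suppose there is a $\lambda$-Lipschitz vector field $G$ with $|G|\le2$ and $E|\nabla f(Z)-G(Z)|\le\delta$. Then $f(Z)$ has standard deviation $\sigma\in[1-\tau,1+\tau]$, and is within $C(\lambda+\delta)$ of $N(Ef,\sigma^2)$ in total variation.*

*(b) Let $f$ be $C^2$ on an open convex set $K$ with $P(Z\notin K)\le\delta$. If $|\nabla f-e|\le\tau$ and $|\nabla^2f|\le\lambda$ on $K$, then $f$ has an extension satisfying the hypotheses of (a).*

*Proof.* (a) The Poincaré inequality for $f(z)-e\cdot z$ gives the bounds on $\sigma$. The function $f$ increases at rate at least $\frac12$ along $e$, so $f(Z)$ has a density.

Replace both gradients in $\Gamma$ by $G$. This changes $\Gamma$ by at most $4\delta$ in $L^1$ and produces a $3\lambda$-Lipschitz function of $Z$. Since $E\Gamma=\sigma^2$ by (7), the Poincaré inequality gives $E|\Gamma-\sigma^2|\le3\lambda+8\delta$.

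(b) By convexity, $f-e\cdot z$ is $\tau$-Lipschitz on $K$, and $\nabla f-e$ is $\lambda$-Lipschitz there. Kirszbraun's theorem extends both with the same constants. Project the second extension onto the ball of radius $\tau$ and add $e$ to obtain $G$. Then $G=\nabla f$ on $K$. ∎

**Theorem 5.** *Let the model have curvature at most $\rho$ and be $(\epsilon,\delta)$-stable, with $\epsilon\le\epsilon_0$. Let $\|uu^T\|\le2$ and $c_0\in\frac12\mathcal C$. There are constants $b$ and $\sigma=1+O(\sqrt\epsilon)$, depending on the model, $u$ and $c_0$, such that*
$$d_{\rm TV}\big(q,\ (b+\sigma\xi)^2\big)\le C(\rho+\delta),\qquad\xi\sim N(0,1).$$

*Proof.* Apply Lemma 4 to $T$ on $K=\Omega\cap\mathbb R^N$, with $e=Ju$. On $K$ we have $q=T^2$. ∎

In the setting of Lemma 2(a), the condition on $u$ is automatic. The theorem therefore applies to **every coefficient of every model with $p\le\kappa n$**, with error $O(n^{-1/2})$.

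Section 2 shows that $b$ can diverge. The next example shows that the rescaling is also needed.

### 3.4 An example

Take $\mu(c)=(c,\ \rho\,cc^T)$, where the second block ranges over symmetric matrices with the Frobenius norm. Every pair of coefficients interferes. This model can be solved beyond the stable range, using the resolvent method familiar from spherical spin glasses [19].

**Proposition 6.** *Fit this model over all of $\mathbb R^p$, with $c_0=0$ and $\theta=c_1$. If $p\to\infty$ and $2\rho^2p\to s\in(0,\infty)$, then*
$$q\ \Rightarrow\ (1+w)\chi^2_1,\qquad\text{where } w\in(0,1)\text{ solves }\ \frac{w}{(1-w^2)^2}=s.$$

*Proof.* Up to a constant,
$$2\ell=|c|^2+\rho^2|c|^4-2z\cdot c-c^TMc.$$
Here $z$ is standard Gaussian, and $M$ is an independent matrix from the Gaussian orthogonal ensemble with off-diagonal variance $2\rho^2$. Write
$$|c|^2+\rho^2|c|^4=\max_\lambda\Big[\lambda|c|^2-\frac{(\lambda-1)^2}{4\rho^2}\Big],\qquad D(\lambda)=z^T(\lambda-M)^{-1}z+\frac{(\lambda-1)^2}{4\rho^2}.$$
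Almost surely, $D$ has an interior minimum on $\lambda>\lambda_{\max}(M)$. This minimum gives a saddle point in $(c,\lambda)$, so $-\min2\ell=\min D$. Define $D_0$ in the same way from $z'$ and $M'$, obtained by deleting the first coordinate. Then $q=\min D-\min D_0$.

The spectrum of $M$ converges to the semicircle law of variance $s$, and $\lambda_{\max}(M)\to2\sqrt s$. The Stieltjes transform $G$ of that law satisfies $\lambda=1/G+sG$. For $\lambda>2\sqrt s$, both $D/p$ and $D_0/p$ converge in probability to $G(\lambda)+(\lambda-1)^2/2s$.

This limit is strictly convex, and $G'\to-\infty$ at the edge. Both minimisers therefore converge to the solution $\lambda_*>2\sqrt s$ of $\lambda_*=1-sG'(\lambda_*)$.

Now $q$ lies between the values of $D-D_0$ at the two minimisers. Let $R=(\lambda-M')^{-1}$, and let $v$ be the off-diagonal part of the first column of $M$. The Schur complement formula gives
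$$D(\lambda)-D_0(\lambda)=\frac{(z_1+v^TRz')^2}{\lambda-M_{11}-v^TRv}.$$
The denominator is monotone in $\lambda$ and converges to $\lambda-sG=1/G$, uniformly near $\lambda_*$.

Given $(M',z')$, the variable $z_1+v^TRz'$ is a centred Gaussian whose variance tends to $1-sG'$. Its derivative in $\lambda$ has bounded conditional second moment near $\lambda_*$, with probability tending to one. Replacing either minimiser by $\lambda_*$ therefore changes it by $o_P(1)$.

The limit of $q$ is thus $\chi^2_1$ times $G(1-sG')=\lambda_*G=1+w$, where $w=sG(\lambda_*)^2$. Finally, $G'=-G^2/(1-w)$ gives $\lambda_*=1/(1-w)$ and $G=1-w^2$. ∎

As $s$ grows, the factor increases from 1 to 2, and the coverage of a nominal 95% Wilks interval falls towards 83%.

## 4 Correct coverage from imaginary toys

The constants in Theorem 5 depend on the nuisance coefficients, and Section 2 shows that substituting fitted values can fail. The following procedure avoids that substitution.

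### 4.1 The algorithm

1. Draw independent vectors $Y_1,\dots,Y_B\sim N(0,I_N)$.
2. For each $j$, solve $J(c)^T\big(\mu(c)-x-iY_j\big)=0$ for complex $c$, using the iteration of Lemma 3(a) started at $c=0$. Record $\theta_j=u\cdot c$.
3. Compute
$$\tilde\theta=\frac1B\sum_j\operatorname{Re}\theta_j,\qquad\tilde V=\frac1B\sum_j\Big[(\operatorname{Im}\theta_j)^2-(\operatorname{Re}\theta_j-\tilde\theta)^2\Big].$$
4. Report $\tilde\theta\pm z_{1-\alpha/2}\sqrt{\tilde V}$, where $z_{1-\alpha/2}$ is the normal quantile.

If an iteration fails or $\tilde V\le0$, any default may be returned. The probability of this event is included in the following bound.

**Theorem 7.** *Let the model have curvature at most $\rho$ and be $(\epsilon,\delta)$-stable, with $\epsilon\le\epsilon_0$. Let $u$ be any real unit vector and $c_0\in\frac12\mathcal C$. Put $\gamma=\rho+\sqrt\delta+B^{-1/2}$. Then, with $\Phi$ the standard normal distribution function,*
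$$\sup_t\Big|P\Big(\frac{\tilde\theta-\theta_0}{\sqrt{\tilde V}}\le t\Big)-\Phi(t)\Big|\le C(\sqrt\gamma+B\delta).$$
*There is also a constant $s=1+O(\sqrt\epsilon)$ such that $P(|\tilde V-s^2|>\sqrt\gamma)\le C(\sqrt\gamma+B\delta)$.*

*Proof.* We may assume that $\gamma$ is small.

*Step 1: extension.* On $\Omega$, set $F(\zeta)=\hat\theta(\zeta)-\theta_0$, and let $G=\nabla F$ be its holomorphic gradient. Put $e=Ju$. As in Lemma 4(b), extend $F$ and $G$ to $\mathbb C^N$ so that $F-e\cdot\zeta$ is $C\sqrt\epsilon$-Lipschitz, $G$ is $C\rho$-Lipschitz, and $|G|\le2$.

Averaging with the conjugate extensions ensures that $F(\bar\zeta)=\overline{F(\zeta)}$, and likewise for $G$. Writing $\zeta=z+iy$, on $\Omega$ we have
$$\nabla_zF=G,\qquad\nabla_yF=iG.\tag{8}$$
Let $Y$ be an independent copy of $Z$. By (S2), $P(Z+iY\notin\Omega)\le2\delta$.

*Step 2: normality.* The function $f(z)=E\,F(z+iY)$ is real. By (8), its gradient is within $C\delta$ in $L^1$ of the $C\rho$-Lipschitz real field $E\,G(z+iY)$. Lemma 4(a) shows that $f(Z)$ is within $C(\rho+\delta)$ of a Gaussian in total variation. Its standard deviation is $s=1+O(\sqrt\epsilon)$.

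*Step 3: the bias cancels.* The law of $\zeta=Z+iY$ and the set $\Omega$ are invariant under $\zeta\mapsto e^{i\phi}\zeta$. For $\zeta\in\Omega$, the function $t\mapsto F(t\zeta)$ is holomorphic on the closed unit disc and vanishes at zero. Averaging over $\phi$ gives
$$E[F\,1_\Omega]=0,\qquad E[F^2\,1_\Omega]=0.$$
The centred moments of $F$ are bounded. Applying the Cauchy–Schwarz inequality on the complement of $\Omega$, first to $F-EF$ and then to $F^2$, we obtain
$$|EF|\le C\sqrt\delta,\qquad|EF^2|\le C\sqrt\delta.\tag{9}$$

*Step 4: the variance is visible in the data.* Define the real function
$$v(z)=-E\big(F(z+iY)-f(z)\big)^2.$$
By (9), $Ev(Z)=Ef(Z)^2-EF^2=s^2+O(\sqrt\delta)$. Formula (7), extended bilinearly to complex functions, gives
$$v(z)=-\int_0^1E\,\nabla_yF(z+iY)\cdot\nabla_yF(z+iY_t)\,dt.$$
By (8), replacing both gradients by $iG$ changes $v(Z)$ by at most $C\delta$ in $L^1$. The result is $C\rho$-Lipschitz in $z$. The Poincaré inequality now yields
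$$E|v(Z)-s^2|\le C(\rho+\sqrt\delta).\tag{10}$$

*Step 5: finitely many toys.* Outside an event of probability at most $(B+1)\delta$, all the points $Z+iY_j$ lie in $\Omega$. On this good event, $\theta_j=\theta_0+F(Z+iY_j)$.

Put $A_j=F(Z+iY_j)-f(Z)$ and $A=B^{-1}\sum_j\operatorname{Re}A_j$. On the good event,
$$\tilde\theta-\theta_0=f(Z)+A,\qquad\tilde V=-\frac1B\sum_j\operatorname{Re}(A_j^2)+A^2.$$
Given $Z$, the $A_j$ are independent and centred, with bounded fourth moments. By (9) and (10), the two right-hand sides are therefore within $C\gamma$ in $L^1$ of $f(Z)-Ef$ and $s^2$, respectively.

By Markov's inequality, both errors are at most $\sqrt\gamma$ outside an event of probability $C\sqrt\gamma$. Step 2 completes the proof. ∎

### 4.2 Connection to the linear plus quadratic case

For $k$ orthonormal directions, treat $\theta_j$ and $\tilde\theta$ as vectors and set
$$\tilde V=-\frac1B\sum_j\operatorname{Re}\big[(\theta_j-\tilde\theta)(\theta_j-\tilde\theta)^T\big].$$

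**Corollary 8.** *Fix $k$. Along any sequence satisfying the hypotheses of Theorem 7 with $\gamma+B\delta\to0$,*
$$\tilde V^{-1/2}(\tilde\theta-\theta_0)\Rightarrow N(0,I_k).$$

*Proof.* Apply Theorem 7 to fixed unit combinations of the $k$ directions. By polarisation, every subsequence has a further subsequence along which $\tilde V$ converges in probability to a deterministic positive definite matrix $V$. Along it, the Cramér–Wold theorem gives $\tilde\theta-\theta_0\Rightarrow N(0,V)$. ∎

Suppose now that a coefficient $\vartheta$ contributes $\vartheta l+\vartheta^2\nu$, with $\nu$ of any size. Replace $\vartheta^2$ by an additional free coefficient, so that $\nu$ becomes a column of $J$.

If the enlarged model has full-rank linear terms and satisfies the hypotheses of Corollary 8, the imaginary toys give an asymptotically unbiased Gaussian measurement of $(\vartheta,\vartheta^2)$. Its covariance is consistently estimated, and no nuisance parameters remain. This is the two-bin "linear plus quadratic" problem treated in [2]. The same reduction applies to any fixed number of such coefficients and their products.

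## 5 How many parameters can be profiled?

We consider two classes of models with $p$ coefficients, curvature at most $n^{-1/2}$, any number of bins and any $u$.

- The *general class* contains all such models, fitted over $\mathcal C=\{|c|\le a\sqrt n\}$.
- The *sparse class* contains the $m$-sparse ones, fitted over $\mathcal C=\{|c|_\infty\le a_m\sqrt n\}$.

In both cases the true value ranges over $\frac14\mathcal C$. A procedure is *uniformly valid* if its coverage tends to $1-\alpha$ uniformly over the class and the true value.

**Theorem 9.** *Fix $0<\alpha<\frac12$ and $m\ge1$, and let $n\to\infty$.*

*(a) In the general class, the Wilks procedure is uniformly valid if $p/n^{1/2}\to0$. Its worst-case coverage tends to zero if $p/n^{1/2}\to\infty$.*

*(b) The same statements hold for the toy procedure, with $n^{3/4}$ in place of $n^{1/2}$.*

*(c) With $B=\lceil n\rceil$, imaginary toys are uniformly valid in the general class if $p\le\kappa n$, and in the sparse class if $\log p\le\kappa_mn$. With probability tending to one, the interval has length at most a constant. In the general class with $p/n\to0$, the estimate $\tilde V$ differs from the Cramér–Rao variance by $o_P(1)$.*

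*(d) Consider any interval whose worst-case coverage is at least $1-\alpha-o(1)$. In the general class with $p/n\to\infty$, there are models and true values for which its length exceeds a diverging bound with probability at least $1-2\alpha-o(1)$. In the sparse class with $(\log p)/n\to\infty$, the same holds with the bound $p^{1/2-o(1)}$.*

### 5.1 Wilks' theorem and ordinary toys

The negative statements in (a) and (b) follow from Proposition 1. Choose $r\le p-1$ with $r/n\to0$ and with $r/n^{1/2}\to\infty$ or $r/n^{3/4}\to\infty$, respectively. Let each remaining coefficient enter a separate bin linearly.

For the positive statements, we use $p$ only as an upper bound on the dimension. We may therefore replace it by $\max(p,n^{1/4})$. Put
$$\omega=C\rho\sqrt p,\qquad K=\{z\in\mathbb R^N:\|z\|_*<3\epsilon_0\omega\}.$$
Then $\omega\to0$, and the proof of Lemma 2(a) gives $P(Z\notin K)\le e^{-p}$ for a suitable $C$.

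Let $\psi$ be holomorphic on $\Omega$ and bounded by $M$. For $z\in K$, the function $t\mapsto\psi(tz)$ is holomorphic on $|t|<1/\omega$. Apply the Schwarz lemma to this function and to its even part. Since $K$ is symmetric, we obtain
$$|\psi(z)-\psi(0)|\le2M\omega,\qquad\big|E[\psi(Z)\mid Z\in K]-\psi(0)\big|\le2M\omega^2.\tag{11}$$

For complex $c\in\frac12\mathcal B$, define $b(c)=E[T(c,Z)\mid Z\in K]$. This function is holomorphic in the interior. Since $|T|\le C/\rho$ and $T(c,0)=0$, (11) gives
$$|b(c)|\le C\rho p.\tag{12}$$

For real $c$, apply the first bound of (11) to the directional derivatives of $T$. It shows that $\nabla T$ is within $C\omega$ of the unit vector $\nabla T(c,0)$ on $K$. Lemma 4, applied on $K$, then gives
$$d_{\rm TV}\big(q,\ (b(c)+\xi)^2\big)\to0,\tag{13}$$
uniformly over true values $c\in\frac12\mathcal C$. Here the mean of the Lipschitz extension differs from $b(c)$ by $o(1)$, because its variance is bounded and $P(Z\notin K)\to0$. Equations (12) and (13) prove (a).

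For (b), consider $\beta(\zeta)=b(\hat c^0(c_0,\zeta))$. Since $c_0\in\frac14\mathcal C$, Lemma 3 shows that $\beta$ is holomorphic on $\Omega$. It is bounded by $C\rho p$, and $\beta(0)=b(c_0)$. By (11),
$$\big|E[\beta(Z)\mid Z\in K]-b(c_0)\big|\le C\rho^3p^2.$$

The set $\Omega$ contains a Euclidean ball of radius $\kappa/\rho$ around each point of $K$. Cauchy's estimate therefore makes $\beta$ a $C\rho^2p$-Lipschitz function on $K$. If $p/n^{3/4}\to0$, the Poincaré inequality for a Lipschitz extension gives $b(\hat c^0)-b(c_0)\to0$ in probability.

By (13), the toy distribution and the true distribution of $q$ are then close in total variation, with probability tending to one. Both are close to a continuous distribution, so the toy $p$-value is asymptotically uniform. This proves (b).

### 5.2 Imaginary toys

The coverage and length statements in (c) follow from Lemma 2 and Theorem 7.

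If $p/n\to0$ in the general class, the Schwarz lemma gives $|\nabla\hat\theta(\zeta)-\nabla\hat\theta(0)|\le C\omega$ on $K+iK$. In the notation of Theorem 7, this implies $E|\nabla f(Z)-\nabla\hat\theta(0)|^2\to0$. By the Poincaré inequality,
$$s^2=|\nabla\hat\theta(0)|^2+o(1)=u^T\big(J(c_0)^TJ(c_0)\big)^{-1}u+o(1).$$
This is the Cramér–Rao variance.

### 5.3 Limits on every method

**The general class.** Use model (3) with $r=\min(p-1,\lfloor n^{3/2}\rfloor)$, padded with linear coefficients. Define $t>0$ by $rt^4=\sqrt{n/r}$, which tends to zero. Compare $c_0=0$ with the prior under which $\eta$ is uniform on $\{\pm t\}^r$ and
$$\theta=-\rho|\eta|^2=-(r/n)^{1/4}.$$
These points lie in $\frac14\mathcal C$ for large $n$. The first bin has mean zero in both cases. The $\chi^2$ divergence between the two data distributions is
$$\cosh(t^2)^r-1\le e^{rt^4/2}-1\to0.$$
At $c_0=0$, the interval must therefore contain both $0$ and $-(r/n)^{1/4}$ with probability at least $1-2\alpha-o(1)$. Their distance diverges.

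**The sparse class.** Take $\mu_j(c)=c_j+\rho c_j^2$ and $\theta=p^{-1/2}\sum_jc_j$. Put $a'=a_m/4$ and $R=a'\sqrt n$. A mean $y\in[0,R]$ in one bin corresponds to the admissible coefficient
$$\varphi(y)=\frac{\sqrt{1+4\rho y}-1}{2\rho}\in[0,R].$$
Since $\big|\binom{1/2}{k}\big|\ge2\cdot4^{-k}$, we have $|\varphi^{(k)}|\ge k!\,\rho^{k-1}5^{-k}$ on this interval.

Let $\pi_+$ and $\pi_-$ give mass $2^{1-k}\binom kj$ to the point $jR/k$, for even and odd $j\in\{0,\dots,k\}$ respectively. Their moments of order below $k$ agree. The mean value theorem for finite differences gives
$$\Big|\int\varphi\,d(\pi_+-\pi_-)\Big|\ge2^{-k}(R/k)^k\,k!\,\rho^{k-1}5^{-k}\ge\sqrt n\,\Big(\frac{a'}{10e}\Big)^k.\tag{14}$$

Convolve the two priors with $N(0,1)$ and expand their density ratios to $N(0,1)$ in Hermite polynomials. For $k\ge2eR^2$, their total variation distance is at most
$$\frac12\Big(\sum_{j\ge k}\frac{R^{2j}}{j!}\Big)^{1/2}\le\Big(\frac{eR^2}{k}\Big)^{k/2}.\tag{15}$$

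Let $\Lambda=(\log p)/R^2\to\infty$ and $k=\lceil(\log p)/\sqrt{\log\Lambda}\rceil$. Then $k=o(\log p)$, while (15) is $o(1/p)$. Draw the $p$ bin means independently from $\pi_+$, or independently from $\pi_-$. The two resulting data distributions are $o(1)$ apart in total variation.

By (14), the two prior means of $\theta$ differ by at least $\sqrt n\,p^{1/2-o(1)}$. Each prior standard deviation is at most $\sqrt n$. Hence, with probability at least $1-2\alpha-o(1)$ under either mixture, the interval comes within a quarter of this separation of both means. Its length is then at least half the separation. The same probability bound holds for some true value in the support of the prior, which completes the proof of Theorem 9. ∎

## 6 Summary & Conclusion

In a stable quadratic EFT fit, the PLR is asymptotically the square of a Gaussian variable, but profiling changes both the mean and the variance of that Gaussian. Wilks' theorem ignores these changes, and ordinary toys reproduce them only up to $p\ll n^{3/4}$ in the worst case. Imaginary toys cancel the bias of the fitted coefficient and measure the remaining variance. They remain valid up to the largest order of $p$ at which any method can guarantee intervals comparable in length to those of the linearised fit.

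The general results require Gaussian data, full-rank linear terms and the stated fit domains. They do not address distant secondary minima or an unbounded number of strongly quadratic coefficients. Some restriction of the latter kind is necessary. The sparse lower bound uses only $n\ge1$ and $(\log p)/n\to\infty$, so it also applies at fixed curvature.

Three questions remain open:

- How large can the stability constant $\epsilon_0$ be? We have not optimised it, and its value matters for present-day fits.
- Is there an analogue of imaginary noise for Poisson counts that retains the dimension-free bounds?
- Does Theorem 5 persist whenever the real fit is unique and well conditioned, as Proposition 6 suggests?
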